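# Sharp convergence exponents for the network-penalized Weibull AFT estimator under log-concave errors

Claude

*Autonomous unpublished manuscript*

## Abstract

The AFTNet estimator of Angelini et al. (2024) fits a Weibull accelerated failure time (AFT) likelihood with a lasso and a Laplacian penalty. Its error bound, of order $\sqrt s(\log p/n)^{1/2}$, assumes bounded log survival times, which excludes the standard AFT models. We determine how far the bound extends to log-concave errors. We work with bounded nondegenerate covariates, a sparse target in a fixed $\ell_1$ ball and an unpenalized intercept. In the worst case, the exponent $1/2$ must be replaced by an explicit function $a(q)$ of the censoring probability $q$. Without censoring, $a(0)=\varphi^{-2}\approx0.382$, where $\varphi$ is the golden ratio. The exponent is positive exactly when $q<q^*\approx0.054$. The upper bound covers all stationary points of the suitably tuned joint objective. The lower bound holds on networks with components of bounded size, simultaneously for all tuning parameters, and also for the two-step implementation. The two exponents coincide for $q=0$ and can be made arbitrarily close for $0<q<q^*$. For $q\ge q^*$, no polynomial rate holds over the class.

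## 1 Introduction

Penalized survival models are widely used to relate many gene expression levels to a censored lifetime. Parametric AFT models are convenient for this purpose, and they have a reputation for tolerating a wrong error distribution. Silvapulle (1985) and Gould and Lawless (1988) showed that the slopes in uncensored location-scale regression remain consistent under misspecification. Hutton and Monaghan (2002) studied the asymptotic effect of misspecification in survival models. With censoring, the limit is in general a pseudo-true value in the sense of White (1982), which may differ from the true slope (Fulcher et al., 2017).

In high dimensions, Angelini et al. (2024) proposed AFTNet, which adds lasso and network penalties to the Weibull likelihood. Building on Loh and Wainwright (2015) and Reeder et al. (2023), they gave an error bound for its stationary points. For $s$ active coefficients, a fixed $\ell_1$ radius and bounded degrees, the bound is of order $\sqrt{s\log(np)/n}$. It assumes that the observed log-times are bounded. This fails for Gumbel, normal, logistic and log-gamma errors, with or without right censoring. All four laws are log-concave, so log-concavity is the natural assumption to try instead.

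Heavy-tailed scores are known to slow estimators down. Manning and Mullahy (2001) reported the imprecision of log-link estimators under heavy-tailed log-scale errors. Hall and Yao (2003) obtained stable limits for Gaussian quasi-likelihood estimators. Sun et al. (2020) obtained rates of the form $(\log p/n)^{1-1/\kappa}$ for sparse regression with $\kappa<2$ noise moments. In those rate results the tail behaviour is an assumption. In a Weibull fit, the tail index of the score is set by the fitted scale, which adapts to both the errors and the censoring. We know of no earlier result on how small this index can be.

We solve this extremal problem for every censoring probability. The extremal case consists of exponential log-scale errors censored at one fixed time. Without censoring, its scale equation is $\sigma^2=\sigma+1$, which explains the golden ratio. We then show that the extremal index gives the worst-case exponent of AFTNet, for bounded nondegenerate covariates, a fixed $\ell_1$ radius and an unpenalized intercept.

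The lower bound concerns this estimator and is not a minimax bound. In our example the pseudo-true and true slopes agree, the signal is constant on small network modules, and the least squares lasso attains $\sqrt{s\log p/n}$. Yet every tuning of AFTNet is polynomially slower.

Section 2 gives the background and defines the exponent. Section 3 contains the main results. Section 4 evaluates the exponent, and Section 5 concludes. The technical lemmas are proved in the Appendix.

## 2 Mathematical background

### 2.1 The AFT model with log-concave errors

Let $\log T=x^\top\beta^0+\varepsilon$ with $x\in\mathbb R^p$, and let $C\in(0,\infty]$ be a censoring time. We make two hypotheses.

- **(A1)** The error $\varepsilon$ is independent of $x$ and has a log-concave density.
- **(A2)** The times $T$ and $C$ are conditionally independent given $x$.

We observe $n$ independent copies of $(x,y,\delta)$, where $y=\min(\log T,\log C)$ and $\delta=1\{T\le C\}$. Write $q=\Pr(\delta=0)<1$ and $\tilde x=(1,x^\top)^\top$. The symbol $\mathbb P_n$ denotes the sample average, and $\bar\delta=\mathbb P_n\delta$.

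By log-concavity, the hazard $h$ of $\varepsilon$ is nondecreasing. We set $h=\infty$ to the right of the support and write $h_\infty=\sup h$.

### 2.2 The Weibull working model

For $\theta=(\mu,\beta,\sigma)$, let $Z(\theta)=(y-\mu-x^\top\beta)/\sigma$. The normalized negative Weibull log-likelihood is
$$\ell^{(n)}(\theta)=\mathbb P_n\big[\delta\log\sigma+e^{Z(\theta)}-\delta Z(\theta)\big].$$
We call $\theta^*$ *pseudo-true* if $Z=Z(\theta^*)$ and $W=e^Z$ satisfy the score equations
$$\mathbb E[(W-\delta)\tilde x]=0,\qquad \mathbb E[(W-\delta)Z-\delta]=0.\tag{1}$$

For any pair $(V,\delta)$, put $\bar V=V-\mathbb E[V\mid\delta=1]$ and define
$$\Psi_{V,\delta}(\rho)=\mathbb E\big[(\rho\bar V-1)e^{\rho\bar V}\big],\qquad\rho>0.\tag{2}$$
The integrand equals $-1$ at $\rho=0$ and has derivative $\rho\bar V^2e^{\rho\bar V}$. Hence, for nonconstant $V$, the function $\Psi_{V,\delta}$ is strictly increasing where it is finite. Eliminating $\mu^*$ from the intercept and scale equations in (1) gives
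$$\Psi_{V,\delta}(1/\sigma^*)=0,\qquad V=y-x^\top\beta^*.\tag{3}$$

### 2.3 The exponent

Let $\varepsilon_0$ be standard exponential and let $t_q=-\log q\in(0,\infty]$. Denote by $\Psi_q$ the function (2) for
$$V=\min(\varepsilon_0,t_q),\qquad\delta=1\{\varepsilon_0\le t_q\}.$$
It increases continuously from $-1$ to $\infty$, so it has a unique zero $\rho(q)$. We define
$$a(q)=\max\{1-\rho(q),0\}.$$

For $q=0$ and $\rho<1$, integration gives
$$\Psi_0(\rho)=e^{-\rho}\,\frac{\rho^2+\rho-1}{(1-\rho)^2}.$$
With $\varphi=(1+\sqrt5)/2$, it follows that $\rho(0)=1/\varphi$ and $a(0)=\varphi^{-2}$.

For $q>0$, write $t=t_q$ and $m_q=\mathbb E[\varepsilon_0\mid\varepsilon_0\le t]=1-t/(e^t-1)$. Then $e^{m_q}\Psi_q(1)=t^2/2-1-m_q(1+t)$. Multiplying by $2(e^t-1)$ gives
$$(t+2)^2-e^t(4+2t-t^2)=-2t-2t^2+\sum_{k\ge3}\frac{(k-4)(k+1)}{k!}t^k.$$
After division by $t^4$, the right side increases strictly from $-\infty$ to $\infty$. Its zero is $t^*\approx2.923$. Therefore
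$$a(q)>0\quad\Longleftrightarrow\quad q<q^*:=e^{-t^*}\approx0.054.$$

## 3 Inference

Let $\mathbf L$ be the Laplacian, degree matrix minus adjacency matrix, of a network on the covariates with nonnegative weights. For $\lambda\ge0$ and $\alpha\in[0,1]$, the AFTNet objective is $\ell^{(n)}(\theta)+\mathcal P(\beta)$, where
$$\mathcal P(\beta)=\lambda\alpha\|\beta\|_1+\lambda(1-\alpha)\beta^\top\mathbf L\beta.$$

We impose $\|\beta\|_1\le R$ and leave $\mu$ and $\sigma>0$ free. Angelini et al. (2024) include $\sigma$ in the side constraint and write no explicit intercept. We include one so that the fitted slopes do not depend on the unit of time.

We study two versions of the estimator.

- A *joint fit* is any point satisfying the first-order conditions of the constrained problem in $(\mu,\beta,\sigma)$.
- A *two-step fit* takes $\hat\sigma$ from the intercept-only Weibull maximum likelihood fit, as in their implementation, and satisfies the first-order conditions in $(\mu,\beta)$.

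In both cases the condition in $\beta$ means that, for some $g\in\partial\mathcal P(\hat\beta)$,
$$\langle\nabla_\beta\ell^{(n)}(\hat\theta)+g,\ \beta-\hat\beta\rangle\ge0\qquad\text{whenever }\|\beta\|_1\le R.\tag{4}$$

### 3.1 Theoretical properties

In this subsection $n\to\infty$, $p\ge n$ and $\log p\le n^{1-\omega}$. The law of $\varepsilon$ and the constants $q$, $R\ge1$, $\gamma>0$ and $\omega\in(0,1)$ are fixed. Positive constants $c$ and $K$ may change from line to line and depend only on fixed quantities. "With high probability" means with probability tending to one.

**Assumption 3.1** *(Bounded covariates).* $\|x\|_\infty\le1$ and $\|\beta^0\|_1\le R$.

**Assumption 3.2** *(Bounded sparse target).* There is a pseudo-true $\theta^*$ with $|\mu^*|\le R$, $\|\beta^*\|_1\le R$, $1/R\le\sigma^*\le R$ and $\|\beta^*\|_0\le s$, where $s\ge1$.

**Assumption 3.3** *(Nondegeneracy).* $\mathbb E[\tilde x\tilde x^\top]\succeq\gamma I$, and $\Pr(\delta=1\mid x)\ge\gamma$ almost surely.

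For a fixed $a\in(0,1/2)$, write
$$\kappa=\frac1{1-a}\in(1,2),\qquad\zeta_n=\Big(\frac{\log p}n\Big)^a,$$
and consider the tail condition
$$\Pr(W>t)\le Kt^{-\kappa},\qquad t>0.\tag{5}$$

**Theorem 1** *(Upper bound).* Suppose that (A1), (A2) and Assumptions 3.1–3.3 hold.

(i) Condition (5) holds whenever $0<a<a(q)$. If $q=0$, it also holds for $a=a(0)$.

(ii) Under (5), there is a constant $K_0$ with the following property. Let the tuning be deterministic, with $\lambda\alpha\ge K_0\zeta_n$ and $\mathcal P(\beta^*)\to0$. Then, with high probability, joint fits exist and, uniformly over them,
$$\|\hat\theta-\theta^*\|_2\le K\big(\lambda\alpha\sqrt s+\lambda(1-\alpha)\|\mathbf L\beta^*\|_2\big)+O_P(n^{-a}\log n).$$

The next example shows that the exponent cannot be improved.

**Example.** Let $x$, $\varepsilon$ and $\xi$ be independent, with $x$ uniform on $\{-1,1\}^p$ and $\varepsilon$ standard exponential. Set $\log C=x^\top\beta^0+\xi$. For $q=0$, take $\xi=\infty$. For $q>0$, fix $\varpi\in(0,1-q)$ and take
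$$\xi=\begin{cases}\infty&\text{with probability }\varpi,\\ \log\{(1-\varpi)/q\}&\text{otherwise.}\end{cases}$$
The censoring probability is $q$, and a fraction $\varpi$ of the subjects have unlimited follow-up. The covariates act in the same way on $T$ and $C$, which prevents any bias in the slopes.

**Theorem 2** *(Lower bound for every tuning).* Let $q=0$ and $\bar a=a(0)$, or let $0<q<1$ and $\bar a>a(q)$. For a suitable fixed $\varpi$, the Example has $\beta^*=\beta^0$ and satisfies (5) for an exponent $a\in(0,\bar a]$, $a<1/2$, for which the following holds. If $q=0$, this exponent is $a(0)$.

Suppose that every connected component of the network has at most $m$ vertices, with $m$ fixed. Let $S$ be a union of components with $s=|S|\to\infty$. Let $\beta^0=\tau\mathbf 1_S$, where
$$\zeta_n\le\tau\le n^{-a\omega},\qquad s\tau\le R/2.$$
Then, with high probability, every joint fit and every two-step fit satisfies
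$$\|\hat\beta-\beta^*\|_2\ge c\sqrt s\,\Big(\frac{\log p}n\Big)^a,$$
simultaneously for all $\lambda\ge0$ and $\alpha\in[0,1]$.

The Example satisfies Assumptions 3.1–3.3 for a large enough fixed $R$, and it has $\mathbf L\beta^*=0$. For $\log^2n\le s\le R/(2\zeta_n)$ and $\tau=\zeta_n$, the bounds of Theorems 1(ii) and 2 therefore match up to a constant. Theorem 2 covers cross-validation and every other data-driven tuning rule. For $q\ge q^*$, the number $\bar a$ can be taken arbitrarily small.

The proofs use coordinates in which the loss is convex, as in Städler et al. (2010). Let
$$\eta=(r,b_0,b)=\Big(\frac{\sigma^*}\sigma,\ \frac{\mu-\mu^*}\sigma,\ \frac{\beta-\beta^*}\sigma\Big),\qquad\tilde b=(b_0,b),\qquad\eta^*=(1,0,0).$$
Then $Z(\theta)=rZ-\tilde x^\top\tilde b$. Up to an additive constant, $\ell^{(n)}$ becomes
$$\mathcal L_n(\eta)=-\bar\delta\log r+Q_n(\eta),\qquad Q_n(\eta)=\mathbb P_n\big[e^{Z(\theta)}-\delta Z(\theta)\big],$$
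where $Q_n$ is convex and nonnegative. The feasible set $\{\|r\beta^*+\sigma^*b\|_1\le Rr\}$ is also convex. Let $\mathcal D$ be its intersection with $\{|r-1|+|b_0|\le1/2\}$. On $\mathcal D$ we have $\|b\|_1\le3R^2$.

We need four lemmas, proved in the Appendix. The first is the main step.

**Lemma 1** *(Extremal inequality).* Let $(V,\delta)$ satisfy $\Pr(\delta=0)=q<1$ and $\mathbb E[\delta|V|]<\infty$. Suppose that the measure $\Pr(V\in du,\delta=1)$ has a density bounded by $\Pr(V\ge u)$. Then
$$\Psi_{V,\delta}(\rho)\ge\Psi_q(\rho)\qquad\text{for all }\rho>0.$$
If $q=0$ and the two sides are finite and equal for some $\rho$, then $V$ is a shifted standard exponential.

**Lemma 2** *(Tail index in the Example).* The Example has a pseudo-true value $(\mu^*,\beta^0,\kappa)$, where $\mu^*$ and $\kappa>1$ depend only on $(q,\varpi)$. The pair $(Z,\delta)$ is independent of $x$, and $Z$ is bounded below. For some $A>0$ and all large $t$, we have $\Pr(W>t)=At^{-\kappa}$. The exponent $a=1-1/\kappa$ equals $a(0)$ if $q=0$, and otherwise tends to $a(q)$ as $\varpi\to0$. Moreover, $a(q)\le a(0)<1/2$.

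**Lemma 3** *(Score and curvature).* Under the hypotheses of Theorem 1 and (5), there are constants $c,K_1$ and variables $G_n=O_P(n^{-a}\log n)$ such that, with high probability, for all $\eta\in\mathcal D$,
$$\mathcal L_n(\eta)-\mathcal L_n(\eta^*)\ge c\|\eta-\eta^*\|_2^2-K_1\zeta_n\|\tilde b\|_1-|G_n||r-1|.$$

**Lemma 4** *(Fitted weights).* In the setting of Theorem 2, let $a<1/2$ be the exponent of Lemma 2. Put $\hat w_i=e^{Z_i(\hat\theta)}$ and $z_i=s^{-1/2}\sum_{j\in S}x_{ij}$. With high probability, every fit of either kind with $\|\hat\beta-\beta^*\|_2\le\sqrt s\zeta_n/2$ satisfies
$$\hat w_i\ge cW_i\ \text{ for all }i,\qquad\big|\mathbb P_n[(\hat w-\delta)z]\big|\le K\|\hat\beta-\beta^*\|_2+O_P(\zeta_n).$$
Neither the event nor the $O_P$ term depends on the fit or its tuning.

**Proof of Theorem 1.** (i) Let $V=y-x^\top\beta^*$ and suppose first that $h_\infty<\infty$. By (A1) and (A2), the measure $\Pr(V\in du,\delta=1\mid x)$ has density
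$$h\big(u-x^\top(\beta^0-\beta^*)\big)\Pr(V\ge u\mid x).$$
Averaging over $x$ shows that Lemma 1 applies to $(h_\infty V,\delta)$. By (3), $\Psi_q(1/(\sigma^*h_\infty))\le0$, so
$$\sigma^*h_\infty\ge1/\rho(q).\tag{6}$$

If $a<a(q)$, then $\kappa<1/\rho(q)$. Hence there is a point $u_0$, independent of $n$, with $\sigma^*h(u_0)\ge\kappa$. Such a point also exists when $h_\infty=\infty$, because $\sigma^*\ge1/R$. Monotonicity of $h$ gives
$$\Pr(\varepsilon>u)\le e^{-\kappa(u-u_0)/\sigma^*}\qquad\text{for all }u.$$
Since $Z\le(\varepsilon+3R)/\sigma^*$, condition (5) follows.

Now let $q=0$. Then $\mathbb E[W\mid x]=e^{\tilde x^\top v}$, where the slope part of $v$ is $(\beta^0-\beta^*)/\sigma^*$. By (1), $\mathbb E[(e^{\tilde x^\top v}-1)\tilde x^\top v]=0$, which forces $v=0$. Thus $V=\varepsilon$, and (3) shows that $\sigma^*$ does not depend on $n$. Either $\sigma^*h_\infty>\varphi$, or equality holds in (6). In the second case Lemma 1 shows that $\varepsilon$ is a shifted exponential, so $h$ attains its supremum. In both cases a point $u_0$ exists for $\kappa=\varphi$.

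(ii) Let $\hat\eta$ be a joint fit. Along the segment from $\hat\eta$ to $\eta^*$, the initial velocity of $\beta=\beta^*+\sigma^*b/r$ is $(\beta^*-\hat\beta)/\hat r$. The derivatives of $\ell^{(n)}$ in $\mu$ and $\sigma$ vanish at the fit. Convexity and (4) therefore give
$$\mathcal L_n(\hat\eta)-\mathcal L_n(\eta^*)\le\langle\nabla\mathcal L_n(\hat\eta),\hat\eta-\eta^*\rangle\le\frac{\mathcal P(\beta^*)-\mathcal P(\hat\beta)}{\hat r}.\tag{7}$$

Since $Q_n$ is convex and nonnegative, the middle term is at least $\bar\delta(1/\hat r-1)-Q_n(\eta^*)$. Hence
$$\frac{\bar\delta-\mathcal P(\beta^*)}{\hat r}\le1+Q_n(\eta^*).$$
By (12) in the Appendix, the right side is bounded by a constant with high probability. Thus $\hat r\ge c$, and the right side of (7) is at most $\mathcal P(\beta^*)/c\to0$.

On the part of $\mathcal D$ where $|r-1|+|b_0|=1/2$, Lemma 3 gives $\mathcal L_n(\eta)-\mathcal L_n(\eta^*)\ge c-o_P(1)$. By (7) and convexity, the segment from $\eta^*$ to $\hat\eta$ cannot meet this set, so $\hat\eta\in\mathcal D$. The same bound shows that a minimizer of the objective over the compact set $\mathcal D$ avoids this set. That minimizer is a joint fit, which proves existence.

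Let $S$ be the support of $\beta^*$. Since $\hat\beta-\beta^*=\sigma^*\hat b/\hat r$, the right side of (7) is at most
$$\frac{\sigma^*}{\hat r^2}\Big[\lambda\alpha\big(\|\hat b_S\|_1-\|\hat b_{S^c}\|_1\big)+2\lambda(1-\alpha)\|\mathbf L\beta^*\|_2\|\hat b\|_2\Big].$$
Here $4/(9R)\le\sigma^*/\hat r^2\le4R$. Take $K_0=9RK_1/4$ and combine this bound with Lemma 3. The total coefficient of $\|\hat b_{S^c}\|_1$ is nonpositive, so
$$c\|\hat\eta-\eta^*\|_2^2\le K\big(\lambda\alpha\sqrt s+\lambda(1-\alpha)\|\mathbf L\beta^*\|_2+|G_n|\big)\|\hat\eta-\eta^*\|_2.$$
Finally, $\|\theta-\theta^*\|_2\le2R\|\eta-\eta^*\|_2$ on $\mathcal D$. $\square$

**Proof of Theorem 2.** Choose $\varpi$ and $a$ by Lemma 2. We show that an accurate fit must be heavily penalized, and that this penalty biases it. This strategy follows the noise barrier and large signal bias of Bellec (2018).

It suffices to consider fits with $\|\hat\beta-\beta^*\|_2\le\sqrt s\zeta_n/2$, so Lemma 4 applies. Let $g=\mathbb P_n[(\hat w-\delta)x]=-\hat\sigma\nabla_\beta\ell^{(n)}(\hat\theta)$. After including the multiplier of the side constraint, (4) reads
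$$g=\Lambda\hat u+\Lambda'\mathbf L\hat\beta,\qquad\hat u\in\partial\|\hat\beta\|_1,\quad\Lambda,\Lambda'\ge0.$$
For every union $J$ of components we have $\mathbf L\mathbf 1_J=0$, so
$$\mathbf 1_J^\top g=\Lambda\,\mathbf 1_J^\top\hat u.\tag{8}$$
The intercept equation gives $\mathbb P_n\hat w=\bar\delta$, and hence $\mathbb P_n|\hat w-\delta|\le2$.

*Step 1: $\Lambda\ge c\zeta_n$.* Put $\vartheta=1/2-a$ and $k=\lfloor\vartheta\log_2(p)/m\rfloor$. Let $I$ index the $k$ largest $W_i$. The number of $W_i$ above $(An/2k)^{1/\kappa}$ is binomial with mean $2k\to\infty$. With high probability, therefore,
$$\min_{i\in I}W_i\ge c(n/k)^{1/\kappa}.$$

Let $J$ be the union of the components on which $x_{ij}=1$ for all $i\in I$. Conditionally on $I$, the components qualify independently, each with probability at least $2^{-mk}\ge p^{-\vartheta}$. There are at least $p/m$ of them, so $|J|\ge p^{1-\vartheta}/(2m)$ with high probability.

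Set $\bar x_i=|J|^{-1}\sum_{j\in J}x_{ij}$, which equals $1$ for $i\in I$. Given $I$, the other rows are independent of $J$. Hoeffding's inequality gives, with high probability,
$$\max_{i\notin I}|\bar x_i|\le2\sqrt{\log n/|J|}=o(\zeta_n),$$
because $p\ge n$ and $(1-\vartheta)/2>a$. By (8) and Lemma 4,
$$\Lambda\ge\mathbb P_n[(\hat w-\delta)\bar x]\ge\frac kn\big(c(n/k)^{1/\kappa}-1\big)-o(\zeta_n)\ge c\zeta_n.$$

*Step 2: bias.* At most $\|\hat\beta-\beta^*\|_2^2/\tau^2\le s/4$ indices $j\in S$ have $\hat\beta_j\le0$. Thus $\mathbf 1_S^\top\hat u\ge s/2$. Using (8) with $J=S$, and then Lemma 4, we obtain
$$c\sqrt s\,\zeta_n\le s^{-1/2}\mathbf 1_S^\top g=\mathbb P_n[(\hat w-\delta)z]\le K\|\hat\beta-\beta^*\|_2+O_P(\zeta_n).$$
The last term is negligible because $s\to\infty$. None of the events used depends on the tuning. $\square$

**Remark 1.** The loss of rate comes from the Weibull likelihood. In the Example, $y=x^\top\beta^*+U$, where $U=\min(\varepsilon,\xi)$ has finite variance and is independent of $x$. Put $\Delta=\beta-\beta^*$. Hoeffding's inequality, applied conditionally on the $U_i$, gives with high probability
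$$\mathbb P_n(y-x^\top\beta)^2-\mathbb P_nU^2\ge\|\Delta\|_2^2-K\sqrt{\log p/n}\,\|\Delta\|_1\qquad\text{for }\|\beta\|_1\le R.$$
The last step in the proof of Theorem 1 then gives the rate $\sqrt{s\log p/n}$ for the least squares lasso on this ball.

**Remark 2.** If the side constraint is dropped, a fit either lies in the ball, where Theorem 2 applies, or has $\ell_1$ error at least $R/2$.

**Remark 3.** Theorem 2 limits the extension of the bound of Angelini et al. (2024) and does not contradict it. Their hypotheses include a bounded response and curvature of the population loss on a whole ball around $\theta^*$, which the Example does not meet.

### 3.2 The unpenalized estimator

The same effect is present in ordinary Weibull regression. The logistic law is exactly borderline. Its scale calculation is elementary and may well have been noticed in the misspecification literature.

**Proposition 1.** Let $p$ be fixed and let $x$ be uniform on $\{-1,1\}^p$. Let $\hat\theta$ be the unconstrained Weibull maximum likelihood estimator.

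(i) In the Example with $a<1/2$, the variable $n^a(\hat\beta_j-\beta_j^0)$ converges in law to a nondegenerate symmetric $\kappa$-stable variable.

(ii) For uncensored standard logistic errors, $\sqrt{n/\log n}\,(\hat\beta_j-\beta^0_j)$ converges in law to $N(0,16/\pi^2)$.

In both cases, the coverage of the Wald interval based on the observed information tends to zero.

**Proof.** For logistic errors, $\mathbb Ee^{\rho\varepsilon}=\pi\rho/\sin(\pi\rho)$, so (2) equals $-\pi\rho\cot(\pi\rho)\,\mathbb Ee^{\rho\varepsilon}$. Hence $\sigma^*=2$, $W=(2/\pi)e^{\varepsilon/2}$ and $\Pr(W>t)\sim At^{-2}$ with $A=4/\pi^2$. In this case put $\kappa=2$ and $a=1/2$.

In either case, choose $\kappa'<\kappa$ with $a'=1-1/\kappa'>a/2$. Near $\eta^*$, the first three derivatives of the summands of $\mathcal L_n$ have an envelope with a finite moment of order $\kappa'$. By the Marcinkiewicz–Zygmund law of large numbers,
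$$\nabla\mathcal L_n(\eta^*)=O_P(n^{-a'}),\qquad\nabla^2\mathcal L_n(\eta^*)=H+O_P(n^{-a'}),$$
and the third derivatives are uniformly $O_P(1)$ near $\eta^*$.

The matrix $H$ is positive definite. Its $b$-block is $(1-q)I$, with no cross terms to $(r,b_0)$. Convexity gives $\hat\eta-\eta^*=O_P(n^{-a'})$, and a Taylor expansion of the gradient then gives
$$\hat\beta-\beta^0=\frac{\sigma^*}{1-q}\,\mathbb P_n[(W-\delta)x]+O_P(n^{-2a'}).$$

The variable $(W-\delta)x_j$ is symmetric, and its modulus has tail asymptotic to $At^{-\kappa}$. For $\kappa<2$, its sums divided by $n^{1/\kappa}$ have a symmetric stable limit. For $\kappa=2$, its sums divided by $\sqrt{An\log n}$ are asymptotically standard normal (Feller, 1971, Section XVII.5). This proves (i) and (ii). Since $\nabla^2\mathcal L_n(\hat\eta)\to H$ in probability, the Wald interval has length $O_P(n^{-1/2})$, and its coverage tends to zero. $\square$

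Taking $\beta^0=0$ in (i) gives an example in which the censoring is independent of the covariates.

## 4 Numerical values

For $0<q<q^*$, evaluating (2) shows that $a=a(q)$ is the unique solution in $(0,1)$ of
$$\rho\,(1-q^a-\rho\,a\,t_q\,q^a)=a\,(1+\rho m_q)(1-\rho q^a),\qquad\rho=1-a.$$

| Censoring probability $q$ | $0$ | $0.001$ | $0.01$ | $0.03$ | $\ge q^*$ |
|---|---|---|---|---|---|
| Worst-case exponent $a(q)$ | $0.38$ | $0.32$ | $0.22$ | $0.10$ | $0$ |

The Example explains why censoring can make the rate worse. Censoring most of the long lifetimes lowers the fitted scale. The few long lifetimes that remain observed then receive much larger weights $W_i$.

## 5 Conclusions

Under the assumptions of Section 3.1, the worst-case exponent of AFTNet over log-concave errors and conditionally independent censoring is $a(q)$. It equals $\varphi^{-2}$ for complete data and vanishes from about $5.4\%$ censoring onward. On networks with components of bounded size, no tuning improves it, even when the signal agrees exactly with the network.

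These are worst-case statements, and they require unbounded follow-up for some subjects. Under uniformly bounded follow-up, $W$ is bounded and Theorem 1(ii) applies with every $a<1/2$. We have not treated a radius $R$ that grows with $n$.

## Appendix *(Proofs of technical lemmas)*

We use the following standard bounds (Wainwright, 2019, Chapter 2).

**Proposition 2** *(Hoeffding and Bernstein bounds).* Let $X_1,\dots,X_n$ be independent and centred. If they are sub-Gaussian with parameters $\sigma_i$, then
$$\Pr\Big(\Big|\sum X_i\Big|>t\Big)\le2\exp\Big(-\frac{t^2}{2\sum\sigma_i^2}\Big).$$
If $|X_i|\le M$, the same probability is at most $2\exp\{-t^2/(2\sum\mathbb EX_i^2+2Mt/3)\}$.

### Proof of Lemma 1

The proof compares the event times with a truncated exponential law in the dispersive order (Shaked and Shanthikumar, 2007).

We may assume that $\mathbb E[V\mid\delta=1]=0$. Let $\bar S(u)=\Pr(V\ge u)$, $F(u)=\Pr(V\le u,\delta=1)$ and $f=F'$. Then
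$$f\le\bar S\le1-F\qquad\text{almost everywhere.}\tag{9}$$

*Step 1: removing the censoring law.* We have $(\rho v-1)e^{\rho v}=\rho^2\int_{-\infty}^vue^{\rho u}\,du$, and so
$$\rho^{-2}\Psi_{V,\delta}(\rho)=\int ue^{\rho u}\bar S(u)\,du.$$
Use $\bar S\ge f$ for $u>0$ and $\bar S\le1-F$ for $u<0$. Fubini's theorem gives
$$\rho^{-2}\Psi_{V,\delta}(\rho)\ge-\rho^{-2}+(1-q)\,\mathbb E[B(V)\mid\delta=1],\tag{10}$$
where
$$B(v)=ve^{\rho v}\quad(v\ge0),\qquad B(v)=\int_v^0|u|e^{\rho u}\,du\quad(v<0).$$

Set $m_0=1$. For the centred pair that defines $\Psi_q$, all censoring occurs at $t_q-m_q>0$, and $\bar S=f$ almost everywhere on $(0,\infty)$. Thus (10) is an equality for that pair. Let $X$ have the law of $\varepsilon_0-m_q$ given $\varepsilon_0\le t_q$. It remains to prove
$$\mathbb E[B(V)\mid\delta=1]\ge\mathbb EB(X).\tag{11}$$

*Step 2: coupling.* By (9), the function $H=-\log(1-F)$ is finite, nondecreasing and $1$-Lipschitz. Given $\delta=1$, the variable $F(V)$ is uniform on $(0,1-q)$, so $H(V)$ has the law of $X+m_q$. The generalized inverse of $H$ on $(0,t_q)$ increases at least as fast as the identity. Hence the law of $V$ given $\delta=1$ is that of
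$$X+d(X),\qquad d\text{ nondecreasing},\quad\mathbb E\,d(X)=0.$$

*Step 3: comparison.* The function $B$ is not convex, so we use its derivative directly. For $v<0$ we have $v<B'(v)<0$. For $v>0$, the derivative $B'(v)=(1+\rho v)e^{\rho v}$ is strictly increasing and exceeds $1$. Write $D(v)=B(v+d(v))-B(v)$.

Suppose first that $d(0)\le0$. There is then a point $v_*\ge0$ with $d\le0$ to its left and $d\ge0$ to its right. Let $k=(1+\rho v_*)e^{\rho v_*}$. The function $B(v)-kv$ is strictly decreasing up to $v_*$ and strictly increasing afterwards. Therefore $D(v)\ge kd(v)$ for $v\ne v_*$, strictly where $d(v)\ne0$. Taking expectations proves (11), with equality of finite values only if $d(X)=0$ almost surely.

Suppose next that $d_0=d(0)>0$. For $v>0$ we have $D(v)>d(v)\ge d_0$. For $v<0$ there are two possibilities.

- If $d(v)\le0$, then $D(v)\ge0$, since $B$ decreases on the negative axis.
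- If $0<d(v)\le d_0$, then $D(v)\ge vd(v)\ge vd_0$, since $B'\ge v$ to the right of $v$.

Because $\mathbb EX=0$, these bounds give
$$\mathbb ED(X)>d_0\big(\Pr(X>0)-\mathbb EX^-\big)=d_0\big(\Pr(X>0)-\mathbb EX^+\big).$$
Given $X>0$, the variable $X$ is a standard exponential, possibly conditioned to lie below a fixed value. Its conditional mean is at most $1$, so the right side is nonnegative. Thus (11) holds, strictly when its sides are finite.

If $q=0$ and equality holds with finite values, then $d(X)=0$, and $V$ is a shifted standard exponential. $\square$

### Proof of Lemma 2

Let $U=\min(\varepsilon,\xi)\ge0$. For large $u$ we have $\Pr(U>u)=\varpi e^{-u}$, with $\varpi=1$ when $q=0$. Hence $\Psi_{U,\delta}$ increases continuously from $-1$ to $\infty$ on $(0,1)$. Call its zero $1/\kappa$, and choose $\mu^*$ so that $\mathbb Ee^{(U-\mu^*)/\kappa}=1-q$.

The intercept and scale equations in (1) then hold. The slope equations hold because $x$ is centred and independent of $(U,\delta)$. The claims about $Z=(U-\mu^*)/\kappa$ and $W$ follow.

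If $q=0$, then $\Psi_{U,\delta}=\Psi_0$. If $q>0$, then $\Psi_{U,\delta}(\rho)\to\Psi_q(\rho)$ as $\varpi\to0$, for each $\rho\in(0,1)$. By strict monotonicity, $1/\kappa\to\min\{1,\rho(q)\}$.

Finally, let $V$ be exponential with mean $1-q$, and let $\delta$ be independent of $V$ with mean $1-q$. This pair satisfies Lemma 1, and its function (2) vanishes at $\rho(0)/(1-q)$. Thus $\rho(q)\ge\rho(0)/(1-q)$, and $a(q)\le a(0)$. $\square$

### Proof of Lemma 3

For $t\ge2$, condition (5) implies
$$\mathbb E[W^2;W\le t]\le Kt^{2-\kappa},\qquad\mathbb E[W;W>t]\le Kt^{1-\kappa},\qquad\mathbb E[WZ;W>t]\le Kt^{1-\kappa}\log t.$$
Split at $t=n^{1/\kappa}$, using the variance below $t$ and the mean above it. For any function $X$ of one observation with $|X|\le W$, this yields the first two of the bounds
$$(\mathbb P_n-\mathbb E)X=O_P(n^{-a}),\quad(\mathbb P_n-\mathbb E)WZ=O_P(n^{-a}\log n),\quad(\mathbb P_n-\mathbb E)\delta Z=O_P(n^{-1/2}).\tag{12}$$
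The third holds because $\delta|Z|\le R(|\varepsilon|+3R)$.

With $u=(r-1)Z-\tilde x^\top\tilde b$ and $G_n=\mathbb P_n[(W-\delta)Z-\delta]$, we have the identity
$$\mathcal L_n(\eta)-\mathcal L_n(\eta^*)=(r-1)G_n-\tilde b^\top\mathbb P_n[(W-\delta)\tilde x]+\bar\delta(r-1-\log r)+\mathbb P_n[W(e^u-1-u)].\tag{13}$$

*The linear terms.* By (1) and (12), $G_n=O_P(n^{-a}\log n)$. Put $M=(n/\log p)^{1/\kappa}$, so that
$$\sqrt{M^{2-\kappa}\log p/n}=M\log p/n=M^{1-\kappa}=\zeta_n.\tag{14}$$
Bernstein's inequality and a union bound give, with high probability,
$$\big\|(\mathbb P_n-\mathbb E)[(W1\{W\le M\}-\delta)\tilde x]\big\|_\infty\le K\zeta_n.$$
In each coordinate, the remaining part is at most $(\mathbb P_n+\mathbb E)[W1\{W>M\}]$. By (12), this is at most $K\zeta_n+O_P(n^{-a})$. Since $n^{-a}=o(\zeta_n)$, we conclude that $\|\mathbb P_n[(W-\delta)\tilde x]\|_\infty\le K\zeta_n$ with high probability.

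*The curvature terms.* On $\mathcal D$, the third term of (13) is at least $c(r-1)^2$ with high probability. Choose $K_2$ with $\Pr(|\varepsilon|>K_2)\le\gamma/2$, and let $\mathcal A=\{\delta=1,|\varepsilon|\le K_2\}$. Then $\Pr(\mathcal A\mid x)\ge\gamma/2$.

On $\mathcal A$, both $Z$ and $u$ are bounded uniformly over $\mathcal D$. Hence, for every sufficiently small $c'>0$,
$$W(e^u-1-u)\ge2c'1_{\mathcal A}u^2\ge c'1_{\mathcal A}(\tilde x^\top\tilde b)^2-c'K(r-1)^2.$$
Choose $c'$ so that the last term is absorbed by half of the third term of (13). Entrywise Hoeffding bounds and Assumption 3.3 give, with high probability and for all $\tilde b$,
$$\mathbb P_n[1_{\mathcal A}(\tilde x^\top\tilde b)^2]\ge\frac{\gamma^2}2\|\tilde b\|_2^2-K\sqrt{\log p/n}\,\|\tilde b\|_1^2.$$
On $\mathcal D$ the subtracted term is at most $K\zeta_n\|\tilde b\|_1$. Substitution in (13) completes the proof. $\square$

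### Proof of Lemma 4

*Step 1: the fitted scale.* For both kinds of fit, $\hat\sigma$ and some intercept solve the scale and intercept equations for the residuals $y_i-x_i^\top\check\beta$. Here $\check\beta=\hat\beta$ for a joint fit and $\check\beta=0$ for a two-step fit. In either case,
$$\|\check\beta-\beta^*\|_2^2\le s\tau^2\le Rn^{-a\omega}.$$
Let $v_i=x_i^\top(\check\beta-\beta^*)/\sigma^*$, so that $|v_i|\le2R$. Entrywise concentration of the Gram matrix gives, with high probability and for all these fits,
$$\mathbb P_nv^2\le Rn^{-a\omega}+K\sqrt{\log p/n}\le Kn^{-a\omega}.$$

Eliminating the intercept from the two equations gives $\psi_n(\hat r)=1/\hat r$, where
$$\psi_n(r)=\frac{\mathbb P_n[(Z-v)e^{r(Z-v)}]}{\mathbb P_ne^{r(Z-v)}}-\frac{\mathbb P_n[\delta(Z-v)]}{\bar\delta}.$$
This function is nondecreasing, since its derivative is a variance. Considering $\hat r\ge1$ and $\hat r\le1$ separately, we obtain
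$$|1/\hat r-1|\le|\psi_n(1)-1|.$$

When $v=0$, equations (1) and (12) give $\psi_n(1)=1+O_P(n^{-a}\log n)$. Introducing $v$ changes each average in $\psi_n(1)$ by at most $K\mathbb P_n[\Xi|v|]$, where $\Xi=1+W(1+|Z|)$. Fix $\kappa'\in(1,\kappa)$, so that $\mathbb E\,\Xi^{\kappa'}<\infty$. The exponent conjugate to $\kappa'$ exceeds $2$, and $v$ is bounded. Hölder's inequality therefore gives, with high probability,
$$\mathbb P_n[\Xi|v|]\le K(\mathbb P_nv^2)^{1-1/\kappa'}.$$
Thus $|\hat r-1|\le n^{-\omega'}$ for some fixed $\omega'>0$, with high probability and uniformly over the fits.

*Step 2: the weights.* By Lemma 2, $\max_i|Z_i|\le\log n$ with high probability. Also,
$$\hat w_i=e^{-\hat b_0}\,W_i\exp\{(\hat r-1)Z_i-x_i^\top\hat b\},\qquad|\hat r-1|\log n\le1,\quad\|\hat b\|_1\le4R.$$
Since $\mathbb P_n\hat w=\bar\delta$, and both $\bar\delta$ and $\mathbb P_nW$ tend to $1-q$, we get $|\hat b_0|\le K$. Hence $cW_i\le\hat w_i\le KW_i$ for all $i$.

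*Step 3: the score in the direction of the signal.* Take $M$ as in (14) and let $W'=W1\{W\le M\}$. Because $z$ is independent of $(W,\delta)$, with mean zero and variance one,
$$\mathbb P_n[\delta z]=O_P(n^{-1/2}),\qquad\mathbb P_n[\hat w|z|1\{W>M\}]\le K\,\mathbb P_n[W|z|1\{W>M\}]=O_P(\zeta_n).$$

For $\|b\|_1\le4R$, the function $\chi(b)=\mathbb E[ze^{-x^\top b}]$ satisfies
$$|\chi(b)|\le e^{4R}\,\mathbb E|z\,x^\top b|\le e^{4R}\|b\|_2.$$
Moreover, $\mathbb P_n[W'e^{(\hat r-1)Z}]\le K$ and $\|\hat b\|_2\le2\|\hat\beta-\beta^*\|_2$. It therefore suffices to prove
$$\sup_{|r-1|\log n\le1,\ \|b\|_1\le4R}\Big|\mathbb P_n\big[W'e^{(r-1)Z}\{ze^{-x^\top b}-\chi(b)\}\big]\Big|=O_P(\zeta_n).\tag{15}$$

Expanding both exponentials bounds the left side by $\sum_{k,l\ge0}(4R)^kN_{kl}/(k!\,l!)$, where
$$N_{kl}=\max_{j_1,\dots,j_k}\Big|\mathbb P_n\Big[W'\Big(\frac Z{\log n}\Big)^l\big\{zx_{j_1}\cdots x_{j_k}-\mathbb E(zx_{j_1}\cdots x_{j_k})\big\}\Big]\Big|.$$

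Each product $zx_{j_1}\cdots x_{j_k}$ has modulus $|z|$. The variable in braces is therefore sub-Gaussian with an absolute parameter. Condition on the $Z_i$, on the event $\max_i|Z_i|\le\log n$. Hoeffding's inequality and a union bound over the $p^k$ tuples give
$$N_{kl}\le K\sqrt{(k+l+1)\,\frac{\log p}n\,\mathbb P_nW'^2}\qquad\text{for all }k,l,$$
except with probability at most $\sum_{k,l}2p^kp^{-2(k+l+1)}=O(p^{-2})$. Since $\mathbb P_nW'^2=O_P(M^{2-\kappa})$, summing the series and using (14) proves (15). $\square$
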